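\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\rm op}}
\newcommand{\row}[1]{\lVert #1\rVert_{\rm row}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Randomized Transport for Sign and Spectral Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized momentum transport evaluates a fraction $q$ of its corrections and still finds an $\eps$-stationary point in $O(\eps^{-3})$ iterations. For sign and spectral (Muon) updates, the known guarantee depends on the dimension. We determine when this dependence can be removed by measuring smoothness in the norm of the update. With a bounded Hessian alone it cannot: every randomized algorithm needs $\Omega(\eps^{-4}/\log Q)$ stochastic gradients, even if it also receives $Q$ exact, complete Hessians. In Euclidean geometry, the same oracles give $\eps^{-3}$. Exact gradient differences do not help until their total length is comparable to that of the optimization path. With a $\nu$-H\"older Hessian, the dimension-free complexity is $\Theta(q^{-\nu/(1+\nu)}\eps^{-(4+\nu)/(1+\nu)})$, so the order $\eps^{-3}$ is attainable exactly when $\nu\ge1/2$. We also find the optimal dependence on the matrix rank. Finally, we use the noncommutative Grothendieck inequality to analyze the unmodified method of Chayti and Jaggi. It has a dimension-free $O(\eps^{-3})$ bound for $\nu>1/2$, and it is minimax optimal for $0<\nu<1/2$.
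\end{abstract}

\section{Introduction}
Transport keeps a momentum vector up to date by adding an estimate $C_t$ of how the gradient moved during the last step. \citet{chayti2026transport} showed that it is enough to evaluate $C_t$ on a random fraction $q$ of the steps. Their theorem covers sign and spectral updates. It does so by working in the Euclidean norm and converting with the radius $R$ of the direction set, and they note that smoothness in the norm of the update can give a better dependence on the dimension. We ask how much better it can be.

With their zero predictor, skipping corrections during $w$ steps injects the error
\begin{equation}\label{eq:skip}
\sum_{t=1}^{w}\Bigl(\frac{J_t}{q}-1\Bigr)C_t,\qquad J_t\sim\operatorname{Bernoulli}(q).
\end{equation}
In a Hilbert norm this sum grows like $\sqrt w$, and that cancellation preserves the order $\eps^{-3}$. Sign and spectral updates measure the error in the $\ell_1$ and nuclear norms, where vectors on disjoint coordinates do not cancel at all. Corrections are not arbitrary vectors, however, since they come from the Hessian of one smooth function. Whether they cancel turns out to depend on how fast this Hessian can change.

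\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Exact Hessians save at most a logarithm.} In sign geometry, and in spectral geometry of unbounded rank, an algorithm with $Q$ exact Hessians needs $\Omega(\Delta L\sigma^2/(\eps^4\log Q))$ stochastic gradients. The bound covers all adaptive randomized algorithms, and hence all query schedules and all predictors built from oracle answers. It persists with exact gradient differences of total length up to a constant times $\Delta/\eps$, a threshold that is sharp in order (Theorem~\ref{thm:main}).
\item \textbf{Optimal dependence on rank and query rate.} We give matching upper and lower bounds for every rank $r$ and H\"older exponent $\nu$. The cost grows with $r$ until $r\approx q\sigma^2/\eps^2$. For $\nu>0$ and small $\eps$, no logarithm is lost (Corollary~\ref{cor:rate}).
\item \textbf{Dimension-free randomized transport.} Grothendieck's inequality restores the cancellation in~\eqref{eq:skip} when the Hessian is constant. A dyadic argument extends it to $\nu>1/2$. For $0<\nu<1/2$, the same argument meets our lower bound in $\Delta$, $\rho$, $\sigma$, $q$, and $\eps$, even with noisy corrections (Theorem~\ref{thm:upper}, Corollary~\ref{cor:threshold}).
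\end{itemize}
Table~\ref{tab:rates} collects the exponents. As in the abstract transport model of Chayti and Jaggi, corrections come from their own oracle. Appendix~\ref{app:scope} states what this model leaves out.

\begin{table}[t]
\caption{Optimal number of stochastic gradients plus exact Hessians, for fixed $q$. The column $\nu=0$ assumes only a bounded Hessian and holds up to logarithms. The others hold up to constants.}
\label{tab:rates}
\centering
\begin{tabular}{lcccc}
\toprule
Geometry & $\nu=0$ & $\nu=1/2$ & $\nu=1$ & $0<\nu\le1$\\
\midrule
Euclidean, or fixed rank & $\eps^{-3}$ & $\eps^{-7/3}$ & $\eps^{-2}$ & $\eps^{-(3+\nu)/(1+\nu)}$\\
Sign, or unbounded rank & $\eps^{-4}$ & $\eps^{-3}$ & $\eps^{-5/2}$ & $\eps^{-(4+\nu)/(1+\nu)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
\paragraph{Second-order lower bounds.}
The closest lower bound is the Euclidean $\Omega(\eps^{-3})$ bound of \citet{arjevani2020}. It hides information behind Hessian noise, and its $\eps^{-3}$ term vanishes when Hessians are exact. \citet{chen2026reuse} treat sample Hessians with sample reuse. \citet{adil2025} and \citet{wu2026} study the trade-off between exact gradients and exact Hessians. All of these results are Euclidean. We borrow the chain architecture of \citet{carmon2020} and the Bernoulli masking of \citet{arjevani2023}. Our new ingredient is a link that an exact Hessian exposes only a few coordinates at a time.

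\paragraph{Update geometry.}
Lower bounds for sign and spectral geometry with first-order oracles appear in \citet{tao2026}, \citet{zhang2026muon}, and \citet{hubler2026}. \citet{khirirat2025} and \citet{chayti2026ransom} analyze second-order momentum with these updates. The latter obtain $O(\eps^{-3})$ without a Lipschitz Hessian, with norm-equivalence factors in the constant. Corollary~\ref{cor:rate} shows that some such factor must remain. \citet{kovalev2025} obtain variance-reduced rates from structured, matrix-valued smoothness and noise assumptions. We constrain the Hessian only through its operator norm, as \citet{balles2020} do for sign descent.

\paragraph{Quadrature and factorization.}
The upper bound in Theorem~\ref{thm:main} combines two known devices: periodic gradient batches \citep{fang2018}, and a Hessian-vector product (HVP) at a random point of each step \citep{zhang2020}. \citet{heinrich2014} showed that the value of randomization in vector-valued integration depends on the type of the target space. That result suggests our rates, but it does not apply to an optimizer, which chooses its own path and can query off it. Our instance is modeled on the classical nowhere differentiable Lipschitz curve $t\mapsto\mathbf 1_{[0,t]}$ in $L^1$. Theorem~\ref{thm:upper} uses the noncommutative Grothendieck inequality \citep{pisier1978,haagerup1985}, with a dyadic decomposition in the spirit of stochastic sewing \citep{le2020}.

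\section{Transport in the Update Norm}\label{sec:model}
We minimize $f$ over a Euclidean space, starting at $x_0=0$. The Euclidean or Frobenius norm is $\norm{\cdot}_2$. The letters $c,C$ denote positive universal constants, and $c_\nu,C_\nu$ may depend on $\nu$.

\paragraph{Geometries.}
\emph{Spectral geometry of rank $r$} consists of the spaces $\R^{r\times n}$, $n\ge r$, with the spectral norm $\norm{\cdot}$, the nuclear norm $\norm{\cdot}_*$, and $R=\sqrt r$. Rank one is Euclidean geometry. \emph{Sign geometry} consists of all spaces $\R^d$, with $\norm{\cdot}=\norm{\cdot}_\infty$, $\norm{\cdot}_*=\norm{\cdot}_1$, and $R=\sqrt d$. We write $r=\infty$ for sign geometry, and also for the union of all spectral geometries. In every case $\norm z_2\le\norm z_*\le R\norm z_2$. For a linear map $H$, put $\op H=\sup_{\norm s\le1}\norm{Hs}_*$.

\begin{assumption}[Objective]\label{ass:f}
The function $f$ is $C^2$, $f(0)-\inf f\le\Delta$, and $\op{\nabla^2f(x)}\le L$ for all $x$. If $\nu\in(0,1]$, then also $\op{\nabla^2f(x)-\nabla^2f(x')}\le\rho\norm{x-x'}^\nu$. If $\nu=0$, there is no such condition, and we set $\rho=L$ in formulas.
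\end{assumption}

\begin{assumption}[Gradients]\label{ass:g}
A gradient query at $x$ returns $g(x;\xi)$ for a fresh sample $\xi$. It satisfies $\E g(x;\xi)=\nabla f(x)$ and $R^2\,\E\norm{g(x;\xi)-\nabla f(x)}_2^2\le\sigma^2$.
\end{assumption}

Assumption~\ref{ass:g} is the Euclidean noise assumption of \citet{chayti2026transport}, with their product $R\sigma$ renamed $\sigma$. The mean of $b$ samples has expected dual-norm error at most $\sigma/\sqrt b$ in every dimension. The difficulty found below therefore comes from transport and not from estimating a single gradient.

\subsection{The Correction Oracle}
A \emph{correction query} at a pair $(x,x')$ returns
\[
\nabla f(x)-\nabla f(x')\qquad\text{and}\qquad\nabla^2f(x),
\]
both without noise. Its \emph{length} is $\norm{x-x'}$. A query of length zero provides every HVP at $x$.

\subsection{Oracle Accounting}
An algorithm may be adaptive and randomized, may know the dimension and all constants, and may query and output arbitrary points. It has \emph{budget} $(N,Q,\Lambda)$ if, on every instance and in expectation, it makes at most $N$ gradient queries and at most $Q$ correction queries, of total length at most $\Lambda$. A budget \emph{suffices} if some such algorithm outputs $\hat x$ with $\E\norm{\nabla f(\hat x)}_*\le\eps$ on every instance of the geometry. Let $N^\star(Q,\Lambda)$ be the infimum of the sufficient $N$.

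With exact corrections, $T$ randomized transport steps of length $\eta$ have budget $(T,qT,0)$ for HVPs and $(T,qT,q\eta T)$ for gradient differences. Throughout, $c_0$ is a small universal constant, $\eps\le c_0\sigma$, and $8\eps^2\le\Delta L$.

\section{Rank-Dependent Complexity}\label{sec:lower}
Descending by $\Delta$ at slope $\eps$ takes a path of length $\Delta/\eps$. Spreading $Q$ corrections along this path leaves gaps of length
\[
h=\frac{\Delta}{\eps Q}.
\]
The complexity is governed by the variation of the Hessian across one gap. Define
\begin{gather*}
\overline\omega=\min\{L,\rho h^\nu\},\qquad
\underline\omega=\min\{L/\log(eQ),\rho h^\nu\},\\
\cN(\omega)=\frac{\sigma^2}{\eps^2}+\frac{\Delta\omega\sigma^2}{\eps^4}\min\Bigl\{1,\frac{r\omega h}{\eps}\Bigr\}.
\end{gather*}

\begin{theorem}[Gradients needed for a given correction budget]\label{thm:main}
Under Assumptions~\ref{ass:f} and~\ref{ass:g}, let $r\in\{1,2,\ldots,\infty\}$, $\nu\in[0,1]$, and $Q\ge8\Delta L/\eps^2$. If $0\le\Lambda\le c_0\Delta/\eps$, then
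\begin{equation}\label{eq:main}
c_\nu\,\cN(\underline\omega)\le N^\star(Q,\Lambda)\le C\,\cN(\overline\omega).
\end{equation}
The upper bound uses each correction query for a single HVP. If instead $\Lambda\ge4\Delta/\eps$, then $N^\star(Q,\Lambda)=\Theta(\sigma^2/\eps^2)$.
\end{theorem}

For $r=\infty$ and $\nu=0$, the lower bound reads
\[
N^\star(Q,\Lambda)\ge c\,\frac{\Delta L\sigma^2}{\eps^4\log(eQ)}.
\]
Minibatch steepest descent attains $O(\Delta L\sigma^2/\eps^4)$ with no corrections. Saving a factor $a$ over that bound requires a number of exact Hessians that is exponential in $a$.

\paragraph{Proof outline.}
The hard function is a chain of $K$ stages. Each stage owns $M$ hidden matrix entries, spread over $k\le r$ rows. Progress in one stage advances a clock $\tau$, which turns on a unit slope in the entries of the next stage, one after another. When all are on, the gradient has nuclear norm of order $\sqrt{kM}$. A Hessian does not see an entry that is off, nor one on which the function is already linear. Passing a stage thus takes $\Omega(M)$ Hessians, gradient differences that span much of the clock, or $\Omega(\sigma^2/\eps^2)$ stochastic gradients.

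The obstacle is smoothness. For a smooth step $\phi$, the obvious switch $z\,\phi(\tau-j)$ for entry $j$ has curvature of order $|z|$, and the entry $z$ must travel far. We use instead
\begin{equation}\label{eq:switch}
z\,\phi\Bigl(\frac{\tau-j}{\sqrt{1+z^2}}\Bigr).
\end{equation}
This switch is abrupt only near $z=0$, which is where an algorithm that has not located the entry must query. Its Hessian is $O(1/(1+|\tau-j|))$, and these bounds sum to a logarithm. A gate allows only one stage to use~\eqref{eq:switch} at any point, so that curvature does not add up over stages. Appendix~\ref{app:instance} constructs the function, and Appendix~\ref{app:main} proves the theorem.

\medskip
For $q\in(0,1]$, let $T_q^\star$ be the infimum of the $T$ for which the budget $(T,qT,c_0\Delta/\eps)$ suffices. Define
\begin{equation}\label{eq:T0}
T_0=\frac{\Delta}{\eps}\left[\frac{\rho\sigma}{q^\nu\eps^2}
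\min\Bigl\{\frac\sigma\eps,\sqrt{\frac rq}\Bigr\}\right]^{1/(1+\nu)}.
\end{equation}

\begin{corollary}[Complexity at a fixed query rate]\label{cor:rate}
Suppose that $Q=qT_0$ is at least $8\Delta L/\eps^2$. If $\nu>0$ and $\rho h^\nu\log(eQ)\le L$, then
\[
c_\nu\bigl(\sigma^2/\eps^2+T_0\bigr)\le T_q^\star\le C\bigl(\sigma^2/\eps^2+T_0\bigr).
\]
If $\nu=0$, the same holds with $T_0/\log^2(eT_0)$ in place of $T_0$ on the left. Both statements remain true with length budget zero.
\end{corollary}

The hypotheses hold for all small $\eps$, except possibly when $\nu=1$ and $r<\infty$. In that case Theorem~\ref{thm:main} gives the order $\eps^{-2}$ directly. This yields Table~\ref{tab:rates}.

\paragraph{Interpretation.}
For $\nu=0$ and $r\le q\sigma^2/\eps^2$, we have $T_0=R\Delta L\sigma/(\sqrt q\,\eps^3)$. Up to logarithms, exactly one power of $R$ survives the change to the update norm. The two length regimes of Theorem~\ref{thm:main} describe the cost of skipping gradient differences. Exact differences along the whole path reduce the problem to estimating one gradient. Along a small constant fraction of the path, they leave the bounds for Hessian queries unchanged.

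\section{Dimension-Free Convergence}\label{sec:upper}
We now analyze Algorithm~1 of \citet{chayti2026transport} with the zero predictor. Fix $\eta>0$ and $\alpha\in(0,1]$, and put $\alpha_t=\max\{\alpha,2/(t+2)\}$. With $g_t$ a stochastic gradient at $x_t$ and $m_0=g_0$, the method is
\begin{equation}\label{eq:alg}
\begin{gathered}
x_{t+1}=x_t-\eta u_t,\qquad u_t\in\arg\max_{\norm u\le1}\ip{m_t}{u},\\
m_t=(1-\alpha_t)(m_{t-1}+J_tC_t/q)+\alpha_tg_t.
\end{gathered}
\end{equation}
It returns $x_U$, with $U$ uniform on $\{0,\ldots,T-1\}$. Write $s_t=x_t-x_{t-1}$, let $\F_t$ be the history through $m_t$, and let $\E_t$ denote expectation given $\F_{t-1}$. Corrections may now be noisy.

\begin{assumption}[Transport]\label{ass:C}
Either $A_t=\nabla^2f(x_{t-1})$ for all $t$ (HVPs), or $A_t=\int_0^1\nabla^2f(x_{t-1}+\vartheta s_t)\,d\vartheta$ for all $t$ (gradient differences). The correction satisfies $\E_tC_t=A_ts_t$ and $R^2\,\E_t\norm{C_t-A_ts_t}_2^2\le v^2\norm{s_t}^2$. The coin $J_t\sim\operatorname{Bernoulli}(q)$ is independent of $(\F_{t-1},g_t,C_t)$.
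\end{assumption}

\begin{lemma}[Cancellation for a frozen Hessian]\label{lem:gt}
Let $I$ be an interval of $w$ indices starting at $i_0\ge1$. Let $H$ be an $\F_{i_0-1}$-measurable linear map with $\op H\le H_0$. In sign and spectral geometry,
\[
\E\Bigl\lVert\sum_{i\in I}(J_i/q-1)Hs_i\Bigr\rVert_*\le8H_0\eta\sqrt{w/q}.
\]
\end{lemma}
\begin{proof}
The theorem of \citet{haagerup1985} states that every bounded bilinear form $\mathcal V$ on a $C^*$-algebra admits states $\varphi_1,\ldots,\varphi_4$ with
\[
|\mathcal V(a,b)|\le\norm{\mathcal V}\,[\varphi_1(a^*a)+\varphi_2(aa^*)]^{1/2}\,[\varphi_3(b^*b)+\varphi_4(bb^*)]^{1/2}.
\]
Condition on $\F_{i_0-1}$, so that $H$ is fixed. Embed our space in a complex matrix algebra, as diagonal matrices or by padding with zeros. Restricting to the embedded entries is a contraction, and so is taking entrywise real or imaginary parts. Hence $\ip{Ha}{b}$ extends to a complex bilinear form of norm at most $4H_0$. The formula $|s|_H^2=\frac12[\varphi_1(s^\top s)+\varphi_2(ss^\top)]$ defines a Hilbert seminorm with
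\[
|s|_H\le\norm s,\qquad\norm{Hs}_*\le8H_0|s|_H.
\]
The vectors $(J_i/q-1)s_i$ are martingale differences, so their sum has expected squared seminorm at most $w\eta^2/q$.
\end{proof}

The seminorm depends on $H$, and the hard instance exploits this by moving its curvature quickly between coordinates. H\"older continuity limits that speed.

\begin{theorem}[Randomized transport in the update norm]\label{thm:upper}
Let Assumptions~\ref{ass:f}--\ref{ass:C} hold with $\nu\in(0,1]$, and put $\kappa=\min\{\nu,1/2\}$. For $\nu\ne1/2$, method~\eqref{eq:alg} satisfies
\begin{equation}\label{eq:upper}
\E\norm{\nabla f(x_U)}_*\le\frac{\Delta}{\eta T}
+C_\nu\left[\frac\sigma{\sqrt T}+\sigma\sqrt\alpha+\frac{(L+v)\eta}{\sqrt{q\alpha}}
+\frac{\rho\eta^{1+\nu}}{q^\kappa\alpha^{1+\nu-\kappa}}\right].
\end{equation}
For $\nu=1/2$, the last term is multiplied by $\log(e/\alpha)$.
\end{theorem}

\paragraph{Proof outline.}
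Freeze $A_t$ on dyadic blocks, and apply Lemma~\ref{lem:gt} to the difference between consecutive levels. In a window of $w$ steps, blocks of length $2^l$ contribute a multiple of $w\rho\eta^{1+\nu}q^{-1/2}2^{l(\nu-1/2)}$. For $\nu>1/2$ the longest blocks dominate. For $\nu<1/2$ the shortest ones do, and we stop at length $1/q$, the typical wait between queries. Appendix~\ref{app:upper} contains the details.

\begin{corollary}[The threshold $\nu=1/2$]\label{cor:threshold}
With suitable $\eta$ and $\alpha$, method~\eqref{eq:alg} reaches $\E\norm{\nabla f(x_U)}_*\le\eps$ within $C_\nu[\sigma^2/\eps^2+\Delta(L+v)\sigma/(\sqrt q\,\eps^3)+T_1]$ iterations, where
\[
T_1=\frac\Delta\eps\Bigl(\frac{\rho\sigma^2}{q^\nu\eps^3}\Bigr)^{\frac1{1+\nu}}\quad(0<\nu<\tfrac12),
\qquad
T_1=\frac\Delta{\eps^3}\Bigl(\frac{\rho\sigma^{1+2\nu}}{\sqrt q}\Bigr)^{\frac1{1+\nu}}\quad(\tfrac12<\nu\le1).
\]
\end{corollary}

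For $\nu<1/2$, the term $T_1$ dominates as $\eps\to0$ and equals~\eqref{eq:T0} with $r=\infty$. Randomized HVP transport is then minimax optimal. Learning a predictor, adapting the query times, and replacing noisy HVPs by exact Hessians can together gain only a constant factor. The tuning has $\eta T\le3\Delta/\eps$ for small $\eps$, so the gradient-difference version also lies within the length budget of Corollary~\ref{cor:rate} when $q\le c_0/3$.

\section{Conclusion}
For sign and spectral updates, the price of skipping corrections is set by the continuity of the Hessian. Above H\"older exponent $1/2$, randomized transport keeps the order $\eps^{-3}$ with no dimension factor. Below it, no algorithm with Hessians and short gradient differences can do so, and randomized transport attains the best order that remains. With only a bounded Hessian, polynomially many exact Hessians leave the exponent of SGD unchanged.

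\begin{thebibliography}{99}\small
\bibitem[Adil et~al.(2025)]{adil2025} D.~Adil, B.~Bullins, A.~Sidford, and C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.
\bibitem[Arjevani et~al.(2020)]{arjevani2020} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, A.~Sekhari, and K.~Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. In \emph{COLT}, 2020.
\bibitem[Arjevani et~al.(2023)]{arjevani2023} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem[Balles et~al.(2020)]{balles2020} L.~Balles, F.~Pedregosa, and N.~Le~Roux. The geometry of sign gradient descent. arXiv:2002.08056, 2020.
\bibitem[Carmon et~al.(2020)]{carmon2020} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
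\bibitem[Chayti and Fakhouri(2026)]{chayti2026ransom} E.~M. Chayti and M.~Fakhouri. RanSOM: Second-order momentum with randomized scaling for constrained and unconstrained optimization. arXiv:2602.06824, 2026.
\bibitem[Chayti and Jaggi(2026)]{chayti2026transport} E.~M. Chayti and M.~Jaggi. Randomized momentum transport with cheap predictors. arXiv:2610.13789, 2026.
\bibitem[Chen et~al.(2026)]{chen2026reuse} Q.~Chen, W.~Wu, H.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.
\bibitem[Fang et~al.(2018)]{fang2018} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem[Haagerup(1985)]{haagerup1985} U.~Haagerup. The Grothendieck inequality for bilinear forms on $C^*$-algebras. \emph{Advances in Mathematics}, 56, 1985.
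\bibitem[Heinrich and Hinrichs(2014)]{heinrich2014} S.~Heinrich and A.~Hinrichs. On the randomized complexity of Banach space valued integration. \emph{Studia Mathematica}, 223, 2014.
\bibitem[H\"ubler et~al.(2026)]{hubler2026} F.~H\"ubler, T.~Pethick, and S.~Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.
\bibitem[Khirirat et~al.(2025)]{khirirat2025} S.~Khirirat, A.~Sadiev, Y.~Demidovich, and P.~Richt\'arik. Better LMO-based momentum methods with second-order information. arXiv preprint, 2025.
\bibitem[Kovalev and Borodich(2025)]{kovalev2025} D.~Kovalev and E.~Borodich. Non-Euclidean SGD for structured optimization: Unified analysis and improved rates. arXiv:2511.11466, 2025.
\bibitem[L\^e(2020)]{le2020} K.~L\^e. A stochastic sewing lemma and applications. \emph{Electronic Journal of Probability}, 25, 2020.
\bibitem[Pisier(1978)]{pisier1978} G.~Pisier. Grothendieck's theorem for noncommutative $C^*$-algebras, with an appendix on Grothendieck's constants. \emph{Journal of Functional Analysis}, 29, 1978.
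\bibitem[Tao et~al.(2026)]{tao2026} H.~Tao, D.~Yu, and L.~Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.
\bibitem[Wu et~al.(2026)]{wu2026} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
\bibitem[Zhang and Lin(2026)]{zhang2026muon} J.~Zhang and T.~Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
\bibitem[Zhang et~al.(2020)]{zhang2020} M.~Zhang, Z.~Shen, A.~Mokhtari, H.~Hassani, and A.~Karbasi. One sample stochastic Frank-Wolfe. In \emph{AISTATS}, 2020.
\end{thebibliography}

\clearpage
\appendix
\section*{Supplementary Material}

\section{The Hard Instance}\label{app:instance}
Fix positive integers $k,K,M$ with $k$ dividing $M$. Put $\lambda=\sqrt{kM}$, so that $k\le\lambda\le M$. Let $\phi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let $\Phi(z)=\int_0^z\phi$. Let $\theta_0:\R\to[-3,3]$ be smooth and nondecreasing, equal to the identity on $[-2,2]$, and locally constant outside $[-3,3]$. Put $\theta(z)=\lambda\theta_0(z/\lambda)$.

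\subsection{Construction}
\paragraph{The chain.}
We call $(s,j)\in[K]\times[M]$ a \emph{piece} of \emph{stage} $s$. For $y\in\R^{K\times M}$ and $\chi\in[0,1]$, set $p_0=1$ and define the progress, clock, and gate of stage $s$ by
\[
p_s=\frac1M\sum_{j=1}^M\phi\Bigl(\frac{y_{sj}}\lambda-1\Bigr)^2,\qquad
\tau_s=12M\chi p_{s-1},\qquad
\gamma_s=1-\phi(24P_s-1),
\]
where $P_s=\sum_{s'\ge s}p_{s'}$. For $1\le b\le\lambda$, let $\psi_b(u,z)=z\,\phi(u/\sqrt{b^2+z^2})$. The instance uses $b=1$, and larger $b$ serves only in the regularity proof. Define
\[
G_s=\sum_{j=1}^M\psi_b\bigl(\tau_s-M-j,\theta(y_{sj})\bigr),\qquad
\bar G_s=\phi\Bigl(\frac{\tau_s}M-1\Bigr)\sum_{j=1}^M\theta(y_{sj}).
\]
The sum $G_s$ turns the pieces on one at a time, while $\bar G_s$ turns them on together. The $s$th \emph{link} is $\cL_s=\bar G_s+\gamma_s(G_s-\bar G_s)$. Since $\sqrt{b^2+\theta^2}<4\lambda\le4M$,
\begin{equation}\label{eq:onoff}
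G_s=\bar G_s=0\ \text{ if }\tau_s\le M,\qquad
G_s=\bar G_s=\sum_j\theta(y_{sj})\ \text{ near any point with }\tau_s\ge6M.
\end{equation}
For a universal constant $A_0$ chosen below, let
\[
V(z)=\lambda\Phi(-z/\lambda-1)-A_0\lambda\,\phi(z/\lambda-1)^2,\qquad
F_b(y,\chi)=\chi\sum_{s,j}V(y_{sj})-\sum_s\cL_s.
\]
Note that $V=0$ on $[-\lambda,\lambda]$ and that $F_b(y,0)=0$.

\paragraph{Hidden locations.}
Let $n=KMn_0$, and give each piece its own block of $n_0$ columns of $X\in\R^{k\times n}$. The \emph{location} of $(s,j)$ is an entry in row $1+(j\bmod k)$ and in one column of its block. Let $y_{sj}(X)$ be the value of $X$ at that location. For $B,D\ge1$, define
\[
\chi(X)=1-\phi(\norm X_2/B-2),\qquad
f_b(X)=F_b\bigl(y(X),\chi(X)\bigr)+DB\,\Phi(\norm X_2/B-1),
\]
and put $f=f_1$. We regard $p_s$, $\tau_s$, and $\cL_s$ also as functions of $X$. Let $\row X$ be the largest Euclidean norm of a row of $X$.

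\begin{lemma}[Properties of the instance]\label{lem:instance}
There are a universal $A_0$ and numbers $B,D$, depending only on $(k,K,M)$, such that the following hold for all $n_0$ and all locations.
\begin{enumerate}
\item[(a)] $f(0)-\inf f\le CKM\lambda$.
\item[(b)] If $\row S,\row{S'}\le1$, then $|\nabla^2f(X)[S,S']|\le C\log(e\lambda)$ and
\[
\bigl|(\nabla^2f(X)-\nabla^2f(X'))[S,S']\bigr|\le C\log(1+\row{X-X'}).
\]
\item[(c)] $k\norm{\nabla\cL_s(X)}_2^2\le C\lambda^2$, and $|\tau_s(X)-\tau_s(X')|\le C_1\row{X-X'}$ for a universal $C_1$.
\item[(d)] If $p_K(X)<1/2$ or $\norm X_2\ge2B$, then $\nabla f(X)$ has nuclear norm at least $\lambda/4$.
\end{enumerate}
\end{lemma}
Part (a) follows from $f(0)=0$, $V\ge-A_0\lambda$, and $|\cL_s|\le3M\lambda$. The next three subsections prove the rest.

\subsection{Derivatives of the Chain}
Hold $\chi$ fixed. In this subsection, primes denote derivatives in $y$ along a direction $e$ with $|e_{sj}|\le1$ and $\sum_{s,j}e_{sj}^2\le k$. The direction $e=y(S)$ qualifies whenever $\row S\le1$. Put $a_0=0$ and $a_s^2=k^{-1}\sum_je_{sj}^2$. Then $\sum_sa_s^2\le1$ and $\sum_j|e_{sj}|\le\lambda a_s$.

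\paragraph{Slow terms.}
Call a function $u$ \emph{slow with weight} $a\le1$ if
\[
|u|\le C,\qquad|u'|\le\frac{Ca}M,\qquad|u''|\le\frac{Ca^2}{M^2},\qquad|u'''|\le\frac{Ca^2}{M^2\lambda}.
\]
Because $\lambda\le M$, this property is preserved by products and by composition with a smooth function whose derivatives are bounded. Using $\lambda^2=kM$, direct differentiation shows that $p_s$ and $(M\lambda)^{-1}\sum_j\theta(y_{sj})$ are slow with weight $a_s$. Thus $\bar G_s/(M\lambda)$ is slow with weight $(a_{s-1}^2+a_s^2)^{1/2}$, which gives
\[
|\bar G_s'|\le C\lambda,\qquad\sum_s|\bar G_s''|\le C,\qquad\sum_s|\bar G_s'''|\le C/\lambda.
\]
The second and third derivatives of $\sum_{s,j}V(y_{sj})$ are bounded by $Ck/\lambda\le C$ and $Ck/\lambda^2\le C/\lambda$.

\paragraph{The gate.}
The square in the definition of $p_s$ gives $|p_s'|\le C\sqrt{p_s}\,a_s/M$ by Cauchy--Schwarz. Summing over stages gives $|P_s'|\le C\sqrt{P_s}/M$, $|P_s''|\le C/M^2$, and $|P_s'''|\le C/(M^2\lambda)$. The gate and all its derivatives vanish where $P_s\ge1/12$, so $\gamma_s$ is slow with weight one.

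By~\eqref{eq:onoff}, the product $\gamma_s(G_s-\bar G_s)$ and all its derivatives vanish unless $p_{s-1}>1/12$ and $P_s<1/12$. At most one stage meets both conditions: if $s<s'$ both did, then $P_s\ge p_{s'-1}>1/12$. Call this stage \emph{active}. It does not depend on $b$.

\paragraph{The switches.}
The map $(u,z,b)\mapsto\psi_b(u,z)$ is positively homogeneous of degree one. It extends smoothly to $\R^3\setminus\{0\}$, since it equals $0$ or $z$ near each point $(u,0,0)$ with $u\ne0$. Hence its partial derivatives of order $i\in\{1,2,3\}$ in these three variables satisfy
\begin{equation}\label{eq:homog}
|\partial^i\psi_b(u,z)|\le C(b+|u|)^{1-i}.
\end{equation}
Fix $s$, and put $u_j=\tau_s-M-j$, $z_j=\theta(y_{sj})$, and $w_j=1/M+e_{sj}^2/\lambda$. Then $\sum_jw_j\le2$, and
\[
|u_j'|\le C,\quad|z_j'|\le C|e_{sj}|,\quad|u_j''|+|z_j''|\le Cw_j,\quad|u_j'''|+|z_j'''|\le Cw_j/\lambda.
\]
The $u_j$ are spaced one apart. Both $\partial_u\psi_b$ and the Hessian $\nabla^2\psi_b$ in $(u,z)$ vanish at $(u_j,z_j)$ unless $0\le u_j\le4\lambda$. Define
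\[
\Sigma_b=\sum_j\nabla^2\psi_b(u_j,z_j)\bigl[(u_j',z_j'),(u_j',z_j')\bigr].
\]
The chain rule and~\eqref{eq:homog} give $|\Sigma_b|\le CM/b$ and
\[
|G_s'|\le C\lambda,\qquad|G_s''-\Sigma_b|\le C,\qquad
|G_s'''|\le C\sum_j\Bigl[\frac1{(b+|u_j|)^2}+\frac{w_j}b+\frac{w_j}\lambda\Bigr]\le\frac Cb.
\]
They also give $|\Sigma_1|\le C\log(e\lambda)$. Integrating~\eqref{eq:homog} in the third variable from $1$ to $b$ yields
\[
|\Sigma_1-\Sigma_b|\le C\sum_j\min\Bigl\{\frac1{1+|u_j|},\frac b{(1+|u_j|)^2}\Bigr\}\le C\log(eb).
\]

\paragraph{Assembly.}
Apply the product rule to $\gamma_s(G_s-\bar G_s)$, using $|G_s-\bar G_s|\le6M\lambda$. For the active stage we get $|F_b''+\gamma_s\Sigma_b|\le C$, and if there is no active stage then $|F_b''|\le C$. In the third derivative, the terms with $\gamma_s,\gamma_s',\gamma_s'',\gamma_s'''$ are bounded by $C/b$, $C/b$, $C\lambda/M^2$, and $C/M$. Therefore
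\begin{equation}\label{eq:three}
|F_1''|\le C\log(e\lambda),\qquad|F_1''-F_b''|\le C\log(eb),\qquad|F_b'''|\le C/b.
\end{equation}
We also obtain $|\cL_s'|\le C\lambda$. The first-derivative estimates used only $\sum e_{sj}^2\le k$, so $k\norm{\nabla_y\cL_s}_2^2\le C\lambda^2$. Finally, at most $4\lambda+1$ switches have $\partial_u\psi_b\ne0$, so $|\partial\cL_s/\partial\tau_s|\le C_2\lambda$ for a universal $C_2$ that does not involve $A_0$. We set $A_0=12C_2$.

\subsection{The Cutoff}
In this subsection, $O(\cdot)$ may depend on $(k,K,M)$ but not on $B$, $b$, or $n_0$. The $i$th derivative of $\chi(X)$ is $O(B^{-i})$ and is supported in $\norm X_2\le3B$. On that ball, the partial derivatives of $F_b$ of orders one to three are $O(1)$, except for $\partial_\chi F_b=O(B)$. Outside the ball, $F_b(y(X),\chi(X))=0$. The gradient of $X\mapsto F_1(y(X),\chi(X))$ therefore has Frobenius norm $O(1)$. Choose $D$ larger than this bound by $\lambda$.

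Consider the second and third derivatives of $f_b$ along $S$, where $\row S\le1$. Every term that contains a derivative of $\chi$ is $O(1/B)$, because $\partial_\chi F_b$ appears only together with $\nabla^2\chi$ or $\nabla^3\chi$. The radial term also contributes $O(1/B)$. For large $B$, the bounds~\eqref{eq:three} thus hold for $f_b$, and polarization extends them to mixed directions. The cutoff changes $\nabla\cL_s$ and $\nabla\tau_s$ by $O(1/B)$, which proves (c).

The first bound in (b) is now immediate. For the second, let $\delta=\row{X-X'}$. If $\delta\le1$, the third-derivative bound with $b=1$ gives $C\delta$. If $1<\delta\le\lambda$, write $f=(f_1-f_\delta)+f_\delta$ to get $C\log(e\delta)+C$. If $\delta>\lambda$, the Hessian bound gives $C\log(e\lambda)$. Each of these is at most $C\log(1+\delta)$.

\subsection{Large Gradients}
If $\norm X_2\ge2B$, the radial term has a gradient of Frobenius norm $D$. Hence $\norm{\nabla f(X)}_2\ge\lambda$, and the nuclear norm is at least as large.

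Otherwise $\chi=1$ near $X$. Let $s$ be the first stage with $p_s<1/2$. Every $s'\le s$ has $\tau_{s'}\ge6M$, so~\eqref{eq:onoff} applies to those links. Among the later links, only $\cL_{s+1}$ depends on stage $s$, and it does so only through $\tau_{s+1}$. With $\cL_{K+1}=0$,
\[
\frac{\partial F_1}{\partial y_{sj}}
=-\frac{d\theta}{dz}(y_{sj})-\phi\Bigl(-\frac{y_{sj}}\lambda-1\Bigr)
-M\Bigl(A_0\lambda+12\frac{\partial\cL_{s+1}}{\partial\tau_{s+1}}\Bigr)\frac{\partial p_s}{\partial y_{sj}}.
\]
All three terms are nonpositive. If $y_{sj}\le2\lambda$, one of the first two equals $-1$. Since $p_s<1/2$, this happens for at least $M/2$ indices $j$. At their locations, the radial term adds at most $2D\lambda/B$ to the partial derivative, which is at most $1/2$ for large $B$.

Let $Z$ equal $\sqrt{k/M}$ at these locations and zero elsewhere. Its rows have disjoint supports and at most $M/k$ nonzero entries each, so its spectral norm is at most one. Since $\ip{-\nabla f(X)}{Z}\ge\sqrt{k/M}\cdot M/4=\lambda/4$, part (d) follows.\qed

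\section{Proof of the Complexity Bounds}\label{app:main}
\subsection{What the Oracles Reveal}
Fix $\pi\in(0,1]$, and let $s(X)$ be the largest $s$ with $\tau_s(X)>M$. Define
\begin{equation}\label{eq:oracle}
g(X;\xi)=\nabla f(X)-(\xi/\pi-1)\,(\nabla\cL_{s(X)})(X),\qquad\xi\sim\operatorname{Bernoulli}(\pi),
\end{equation}
with $g=\nabla f(X)$ when there is no such $s$. This oracle is unbiased, and Lemma~\ref{lem:instance}(c) gives $k\,\E\norm{g-\nabla f}_2^2\le C\lambda^2/\pi$. When $\xi=0$, it omits link $s(X)$ from the gradient.

\begin{lemma}[Progress bound]\label{lem:progress}
Measure query lengths in $\row\cdot$, and suppose that
\[
\pi N\le K/12,\qquad3Q+C_1\Lambda\le KM/144.
\]
Let $\bar N=\lceil8(N+Q)\rceil$ and $n_0\ge72B^2(2\bar N+1)$. For every algorithm with budget $(N,Q,\Lambda)$, there is a choice of locations for which the gradient at the output has expected nuclear norm at least $\lambda/8$.
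\end{lemma}
\begin{proof}
Draw the locations independently and uniformly from their blocks. We disclose them gradually and maintain a \emph{current stage} $s$, initially $1$. All pieces of earlier stages are disclosed, fewer than $M/24$ pieces of stage $s$ are, and no later piece is. Call $X$ \emph{blind} if $\norm X_2>3B$, or if $|y_{s'j}(X)|<1$ for every undisclosed piece $(s',j)$.

\emph{Local form.}
Near a blind point with $\norm X_2\le3B$, undisclosed pieces contribute neither to $V$ nor to any progress. Thus $P_s<1/24$ and $\gamma_s=1$. Later clocks are below $M/2$, so later links vanish. Near this point,
\begin{equation}\label{eq:local}
f(X)=f^\circ(X)-\sum_{j:\ (s,j)\text{ undisclosed}}\psi_1\bigl(\tau_s^\circ(X)-M-j,\ y_{sj}(X)\bigr).
\end{equation}
Here $f^\circ$ and $\tau_s^\circ$ are computed with all undisclosed coordinates of $y$ set to zero, so they depend only on disclosed locations. Also $\tau_s^\circ=\tau_s$ near the point. The $j$th summand equals $0$ if $\tau_s^\circ<M+j$, and it equals $y_{sj}(X)$ if $\tau_s^\circ>M+j+2$. These statements also hold for $\norm X_2>3B$, where all clocks vanish.

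\emph{Correction queries.}
For a query at blind points $X,X'$, let $\tau_-\le\tau_+$ be the two values of $\tau_s^\circ$. Disclose the pieces $(s,j)$ with $M+j\in[\tau_--2,\tau_+]$. There are at most $3+C_1\row{X-X'}$ of them. Each remaining summand in~\eqref{eq:local} is either zero near both points or the same linear function near both. It affects neither the gradient difference nor the Hessian, so the disclosed locations determine the answer. If at least $M/24$ pieces of stage $s$ are now disclosed, disclose the rest and increase $s$ by one.

\emph{Gradient queries.}
Consider a query at a blind point $X$. If $\xi=1$, disclose all of stage $s$, which determines the answer by~\eqref{eq:local}, and increase $s$ by one. If $\xi=0$, disclose nothing. The answer is still determined. Indeed, if $\tau_s^\circ(X)>M$, then $s(X)=s$ and~\eqref{eq:oracle} omits link $s$. Otherwise the sum in~\eqref{eq:local} vanishes near $X$, and any omitted link belongs to an earlier stage.

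\emph{All points are likely to be blind.}
Simulate the algorithm with these rules, computing every answer from the disclosed locations as if its points were blind. Stop when it outputs a point, asks for more than $\bar N$ queries, or passes stage $K$. The choice of pieces to disclose never depends on undisclosed locations. By induction, those locations remain independent and uniform given the simulated history.

A matrix with $\norm X_2\le3B$ has at most $9B^2$ entries of modulus at least one. Each is an undisclosed location with conditional probability at most $1/n_0$. The simulation involves at most $2\bar N+1$ points, including the output. So with probability at least $7/8$, each is blind when it is chosen, and then the simulation coincides with the real run.

\emph{Counting stages.}
Follow the real run until its first point that is not blind. Each increase of $s$ needs either a sample $\xi=1$ or at least $M/24$ pieces disclosed by correction queries. Samples are fresh, so the expected number of increases is at most
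\[
\pi N+\frac{24}M(3Q+C_1\Lambda)\le\frac K4.
\]
By Markov's inequality, stage $K$ is passed with probability at most $1/4$, and the run makes more than $\bar N$ queries with probability at most $1/8$. With probability at least $1/2$, the output $\hat X$ is therefore blind while $s\le K$. In that event $\norm{\hat X}_2>3B$ or $p_K(\hat X)<1/24$, and Lemma~\ref{lem:instance}(d) applies. Averaging over the locations completes the proof.
\end{proof}

\subsection{Embedding and Scaling}
\paragraph{Embedding.}
Let $k\le r$. Each geometry contains a space that admits a linear map $\Pi$ into $\R^{k\times n}$ with
\begin{equation}\label{eq:embed}
\row{\Pi x}\le\norm x,\qquad
\norm{\Pi^\top Y}_*\ge\norm Y_{\rm nuc}/\sqrt3,\qquad
R^2\norm{\Pi^\top Y}_2^2\le2k\norm Y_2^2.
\end{equation}
For spectral geometry of finite rank, take $\R^{r\times rn}$ and let $\Pi$ average the first $\lfloor r/k\rfloor$ diagonal blocks of size $k\times n$. Then $\Pi^\top Y$ is block diagonal with blocks $Y/\lfloor r/k\rfloor$, and~\eqref{eq:embed} follows. For unbounded rank, use rank $k$.

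For sign geometry, index the coordinates by $(i,\varsigma)\in[k]\times\{\pm1\}^n$, and let row $i$ of $\Pi x$ be $2^{-n}\sum_\varsigma x_{i\varsigma}\varsigma$. The first property is Bessel's inequality. Since $(\Pi^\top Y)_{i\varsigma}=2^{-n}\ip{Y_i}{\varsigma}$, Khintchine's inequality gives $\norm{\Pi^\top Y}_1\ge\sum_i\norm{Y_i}_2/\sqrt3\ge\norm Y_{\rm nuc}/\sqrt3$. Finally, $R^2\norm{\Pi^\top Y}_2^2=k\norm Y_2^2$.

\paragraph{Parameters.}
Let $\ell=c_1h$ with $c_1$ a small universal constant, and let $\lambda_*=C_\nu\eps/(\underline\omega h)$ with $C_\nu$ large. We have $\lambda_*\ge1$, because $\underline\omega h\le Lh\le\eps/8$. Choose
\[
k=\min\{r,\lceil\lambda_*\rceil\},\qquad M=k\lceil\lambda_*^2/k^2\rceil.
\]
Then $\lambda\ge\lambda_*$ and $M\le2\max\{\lambda_*,\lambda_*^2/r\}$. Since $Qh=\Delta/\eps$,
\begin{equation}\label{eq:QM}
\frac QM\ge c_\nu\frac{\Delta\underline\omega}{\eps^2}\min\Bigl\{1,\frac{r\underline\omega h}\eps\Bigr\}.
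\end{equation}
Suppose first that $M\le864Q$. Set $K=\lceil864Q/M\rceil$, so that $864Q\le KM\le1728Q$. With $a=16\eps/\lambda$, define
\[
\tilde f(x)=a\ell\,f(\Pi x/\ell),\qquad\tilde g(x;\xi)=a\,\Pi^\top g(\Pi x/\ell;\xi).
\]

\paragraph{Admissibility.}
By Lemma~\ref{lem:instance}(a), the initial gap of $\tilde f$ is at most $C\eps\ell Q=Cc_1\Delta\le\Delta$. By part (b) and $\lambda\le864Q$, its Hessian has norm at most $C(a/\ell)\log(eQ)$. For $\nu>0$, the inequality $\log(1+\delta)\le\delta^\nu/\nu$ bounds its H\"older constant by $Ca/(\nu\ell^{1+\nu})$. Since $a/\ell\le16\underline\omega/(c_1C_\nu)$, Assumption~\ref{ass:f} holds for large $C_\nu$. Assumption~\ref{ass:g} holds with $\pi=C\eps^2/\sigma^2$, and $\pi\le1$ for small $c_0$.

\paragraph{The bound.}
An algorithm for $\tilde f$ with budget $(N,Q,\Lambda)$ yields an algorithm for $f$ with budget $(N,Q,\Lambda/\ell)$. If $c_0\le3c_1/C_1$, then $3Q+C_1\Lambda/\ell\le6Q\le KM/144$. If also $\pi N\le K/12$, then Lemma~\ref{lem:progress} and~\eqref{eq:embed} give an instance with
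\[
\E\norm{\nabla\tilde f(\hat x)}_*\ge\frac{a\lambda}{8\sqrt3}>\eps.
\]
Every sufficient budget therefore satisfies
\begin{equation}\label{eq:Nlower}
N\ge c\,\frac{\sigma^2}{\eps^2}\cdot\frac QM.
\end{equation}

\subsection{The Cost of One Gradient}
Choose $W$ with $\norm W_*=R\norm W_2=1$, namely a normalized identity matrix or all-ones vector. With $\pi=16\eps^2/\sigma^2$ and $\xi\sim\operatorname{Bernoulli}(\pi)$, consider
\[
f_\pm(x)=\tfrac L2\ip Wx^2\pm4\eps\ip Wx,\qquad g_\pm(x;\xi)=\bigl(L\ip Wx\pm4\eps\xi/\pi\bigr)W.
\]
Both instances are admissible, since their gap is $8\eps^2/L\le\Delta$. They give the same answers to all correction queries, and to all gradient queries with $\xi=0$. If $\pi N\le1/4$, two coupled runs have the same output with probability at least $3/4$. The gradients differ everywhere by $8\eps W$, so the two expected errors sum to at least $6\eps$. Hence $N^\star(Q,\Lambda)\ge\sigma^2/(64\eps^2)$ for all $Q$ and $\Lambda$.

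This also gives~\eqref{eq:Nlower} when $M>864Q$. Combining it with~\eqref{eq:QM} and~\eqref{eq:Nlower} proves the lower bounds of Theorem~\ref{thm:main}.

\subsection{The Upper Bound}
Take the steps of~\eqref{eq:alg} with any estimates $m_t$, and put $e_t=m_t-\nabla f(x_t)$. We have $\ip{\nabla f(x_t)}{u_t}\ge\norm{\nabla f(x_t)}_*-2\norm{e_t}_*$. Summing the smoothness inequality over the steps gives
\begin{equation}\label{eq:descent}
\E\norm{\nabla f(x_U)}_*\le\frac\Delta{\eta T}+\frac{L\eta}2+\frac2T\sum_{t=0}^{T-1}\E\norm{e_t}_*.
\end{equation}
Choose $T=\lceil Q\rceil$ and $\eta=4h$. The first two terms are each at most $\eps/4$, so it is enough to ensure $\E\norm{e_t}_*\le\eps/4$.

At a refresh, let $m_t$ be the mean of $\lceil64\sigma^2/\eps^2\rceil$ stochastic gradients, which has expected error at most $\eps/8$. At other steps, draw $\vartheta_t$ uniformly from $[0,1]$ and set
\[
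m_t=m_{t-1}+\nabla^2f(x_{t-1}+\vartheta_ts_t)s_t.
\]
The increments $e_t-e_{t-1}$ are then martingale differences. Their dual norms, and hence their Euclidean norms, are at most $\eta\min\{2L,\rho\eta^\nu\}\le16\overline\omega h$, where the second entry of the minimum is omitted if $\nu=0$. By the triangle inequality and by orthogonality, a sum of $w$ increments has expected dual norm at most $16\overline\omega h\min\{w,\sqrt{rw}\}$. This is at most $\eps/8$ for
\[
w\le w_0=\max\{z,z^2/r\},\qquad z=\eps/(128\overline\omega h).
\]
Refresh at $t=0$ and then every $\lfloor w_0\rfloor+1$ steps. The method uses at most $Q$ HVPs and at most $1+Q/w_0$ batches, for a total of at most $C\cN(\overline\omega)$ gradients.

If $\Lambda\ge4\Delta/\eps$, refresh only at $t=0$ and add the exact gradient difference at each later step. The total length is at most $Q\eta=4\Delta/\eps$, and $e_t=e_0$ for all $t$. This completes the proof of Theorem~\ref{thm:main}.\qed

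\subsection{Proof of Corollary~\ref{cor:rate}}
Let $T_a$ and $T_b$ be the values of~\eqref{eq:T0} for the first and second entries of its minimum, so that $T_0=\min\{T_a,T_b\}$. For $Q=qT_0$, substitution gives
\[
\cN(\rho h^\nu)=\frac{\sigma^2}{\eps^2}+T_0\min\bigl\{(T_a/T_0)^{1+\nu},(T_b/T_0)^{2+2\nu}\bigr\}=\frac{\sigma^2}{\eps^2}+T_0.
\]
The upper bound follows from $\overline\omega\le\rho h^\nu$. For the lower bound, every sufficient $T$ is at least $\sigma^2/(64\eps^2)$. If $T\le T_0$, the algorithm also uses at most $Q$ corrections, so $T\ge c_\nu\cN(\underline\omega)$. Under the hypotheses, $\underline\omega=\rho h^\nu$ for $\nu>0$, and $\underline\omega=\rho/\log(eQ)$ for $\nu=0$.\qed

\section{Proof of the Dimension-Free Bound}\label{app:upper}
Let $\mathcal D_i=J_iC_i/q-[\nabla f(x_i)-\nabla f(x_{i-1})]$ be the error of one randomized correction. We first bound its sums over windows and then pass to the momentum weights.

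\subsection{Sums over a Window}
\begin{lemma}[Window bound]\label{lem:window}
For $\nu\ne1/2$ and every deterministic interval $I$ of $w$ indices,
\[
\E\Bigl\lVert\sum_{i\in I}\mathcal D_i\Bigr\rVert_*
\le C_\nu\Bigl[(L+v)\eta\sqrt{w/q}+\rho\eta^{1+\nu}q^{-\kappa}w^{1+\nu-\kappa}\Bigr].
\]
For $\nu=1/2$, the last term is multiplied by $\log(ew)$.
\end{lemma}
\begin{proof}
Split
\[
\mathcal D_i=\frac{J_i}q(C_i-A_is_i)+\bigl[A_is_i-\nabla f(x_i)+\nabla f(x_{i-1})\bigr]+\Bigl(\frac{J_i}q-1\Bigr)A_is_i.
\]
The first terms are martingale differences. By Assumption~\ref{ass:C} and $\norm\cdot_*\le R\norm\cdot_2$, they contribute at most $v\eta\sqrt{w/q}$. The second terms contribute at most $w\rho\eta^{1+\nu}$ by Taylor's theorem.

For the third terms, note that $A_i$ is $\F_{i-1}$-measurable, $\op{A_i}\le L$, and $\op{A_i-A_j}\le\rho(\eta|i-j|)^\nu$. Starting from its left end, cut $I$ into blocks of length $2^l$, the last of which may be shorter. Let $A_i^{(l)}$ be the value of $A$ at the first index of the block containing $i$. Put $l_1=\lceil\log_2w\rceil$. For $0\le l_0\le l_1$,
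\[
A_i=A_i^{(l_1)}+\sum_{l=l_0}^{l_1-1}\bigl(A_i^{(l)}-A_i^{(l+1)}\bigr)+\bigl(A_i-A_i^{(l_0)}\bigr).
\]
The first map is constant on $I$, and Lemma~\ref{lem:gt} bounds its contribution by $8L\eta\sqrt{w/q}$. For $l<l_1$, there are at most $2w/2^l$ blocks of level $l$. On each of them, the $l$th difference is constant, is known before the first coin of the block, and has norm at most $\rho(\eta2^l)^\nu$. We apply Lemma~\ref{lem:gt} to each block. For the last map we use the triangle inequality and $\E|J_i/q-1|\le2$. These two parts together contribute at most
\[
w\rho\eta^{1+\nu}\Bigl[\frac{16}{\sqrt q}\sum_{l=l_0}^{l_1-1}2^{l(\nu-1/2)}+2\cdot2^{l_0\nu}\Bigr].
\]
If $\nu<1/2$, take $l_0=\min\{l_1,\lceil\log_2(1/q)\rceil\}$, and the bracket is at most $C_\nu q^{-\nu}$. Otherwise take $l_0=0$. The bracket is then at most $C_\nu q^{-1/2}w^{\nu-1/2}$ for $\nu>1/2$, and at most $Cq^{-1/2}\log(ew)$ for $\nu=1/2$.
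\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\beta_{i,t}=\prod_{j=i+1}^t(1-\alpha_j)$ and $\zeta_i=g_i-\nabla f(x_i)$. Since $\alpha_0=1$,
\begin{equation}\label{eq:unroll}
e_t=\sum_{i=0}^t\beta_{i,t}\alpha_i\zeta_i+\sum_{i=1}^t\beta_{i-1,t}\mathcal D_i.
\end{equation}
We treat the first sum as \citet{chayti2026transport} do. The schedule satisfies $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$, so induction gives $\sum_{i\le t}\beta_{i,t}^2\alpha_i^2\le\alpha_t$. The expected dual norm of the first sum is thus at most $\sigma\sqrt{\alpha_t}$. Its average over $t<T$ is at most $\sigma\sqrt\alpha+C\sigma/\sqrt T$.

For the second sum, put $\mu_w=\beta_{t-w,t}$ for $1\le w\le t$, and $\mu_{t+1}=0$. These weights are nonincreasing and satisfy $\mu_w\le e^{-\alpha w}$. Summation by parts gives
\[
\sum_{i=1}^t\beta_{i-1,t}\mathcal D_i=\sum_{w=1}^t(\mu_w-\mu_{w+1})\sum_{i=t-w+1}^t\mathcal D_i.
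\]
For $0<p\le2$,
\[
\sum_{w=1}^t(\mu_w-\mu_{w+1})w^p=\sum_{w=1}^t\mu_w\bigl[w^p-(w-1)^p\bigr]
\le\int_0^\infty pu^{p-1}e^{-\alpha u}\,du\le2\alpha^{-p}.
\]
The second sum in~\eqref{eq:unroll} therefore obeys the bound of Lemma~\ref{lem:window} with $1/\alpha$ in place of $w$, up to a constant. For $\nu=1/2$, use also $w\log(ew)\le w\log(e/\alpha)+\alpha w^2$. Substituting in~\eqref{eq:descent} and absorbing $L\eta/2$ into $L\eta/\sqrt{q\alpha}$ proves~\eqref{eq:upper}.\qed

\subsection{Proof of Corollary~\ref{cor:threshold}}
For a sufficiently small $c_\nu$, take
\[
\alpha=\frac{c_\nu^2\eps^2}{\sigma^2},\qquad
\eta=c_\nu\min\Bigl\{\frac{\eps\sqrt{q\alpha}}{L+v},\Bigl(\frac{\eps q^\kappa\alpha^{1+\nu-\kappa}}\rho\Bigr)^{\frac1{1+\nu}}\Bigr\},\qquad
T=\Bigl\lceil\frac1\alpha+\frac{2\Delta}{\eps\eta}\Bigr\rceil.
\]
The first term of~\eqref{eq:upper} is at most $\eps/2$, and each of the four terms in the bracket is at most $c_\nu\eps$. Substituting $\alpha$ and $\eta$ in $T$ gives the stated count.\qed

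\section{Additional Scope}\label{app:scope}
The lower bounds treat stochastic gradients and corrections as separate oracles. Assumptions~1--3 of \citet{chayti2026transport} allow this, as does the model of \citet{arjevani2020}. We do not claim that the noise in~\eqref{eq:oracle} comes from sample losses with a bounded similarity modulus. The lower bounds therefore do not settle the case in which gradients and corrections are derivatives of one smooth sample loss. Theorem~\ref{thm:upper} does allow them to share a sample.

The algorithm receives no function values. The number of columns, and the dimension in sign geometry, grow with the budgets, and we have not tried to minimize them. Our sharp dependence on $R$ is thus a statement about spectral geometry. We do not know whether the logarithms are necessary at $\nu=0$ in Theorem~\ref{thm:main}, or at $\nu=1/2$ in Theorem~\ref{thm:upper}.

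\end{document}
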